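# The Limits of Accelerating SGD by Iterative Pre-Conditioning with Constant Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Iteratively Pre-conditioned Stochastic Gradient-descent (IPSG) method of Chakrabarti, Gupta and Chopra on consistent linear least-squares problems. The pre-conditioner starts at zero. The three parameters of the method are constants that keep the pre-conditioner recursion non-expansive, and they may be tuned to the problem. We show that the worst-case number of iterations needed for relative error $\epsilon$ is
$$\min\Big\{\kappa\log(1/\epsilon),\ \tilde\kappa\sqrt{\kappa\log(1/\epsilon)}\Big\},$$
up to powers of $\log\kappa$. Here $\kappa$ is the condition number and $\tilde\kappa$ is the statistical condition number. The result holds for large $\kappa$, $\lceil\log\kappa\rceil^{10}\le\tilde\kappa\le\kappa$ and $2\le\log(1/\epsilon)\le\sqrt\kappa$. Thus IPSG achieves square-root acceleration when $\tilde\kappa$ is small. For $\tilde\kappa=\sqrt\kappa$ and constant $\epsilon$, however, there is a problem on which every such tuning needs $\kappa/\mathrm{polylog}(\kappa)$ iterations, whereas accelerated SGD needs $O(\kappa^{3/4}\log\kappa)$.

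## 1 INTRODUCTION

This paper studies how much iterative pre-conditioning can speed up stochastic gradient descent (SGD) for linear regression. A collection of $N$ data points $(a^i,b^i)\in\mathbb R^d\times\mathbb R$ is divided equally among agents that communicate with a server. Their goal is to compute
$$x^*=\arg\min_{x\in\mathbb R^d}\ \frac1{2N}\sum_{i=1}^N\big((a^i)^Tx-b^i\big)^2. \tag{1}$$
We assume that the equations are consistent and scale the data so that $\max_i\|a^i\|=1$. Let $H=\frac1N\sum_i a^i(a^i)^T$. Let $\kappa$ be an upper bound on $1/\lambda_{\min}(H)$, and let $\tilde\kappa$ be an upper bound on $\max_i(a^i)^TH^{-1}a^i$. SGD reaches relative error $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations [9]. The accelerated SGD (ASGD) of Jain et al. [5] needs $O(\sqrt{\kappa\tilde\kappa}\log(\kappa/\epsilon))$.

The IPSG method [1] multiplies each stochastic gradient by a matrix that is learned from the same stream of samples. Its full-batch ancestor can converge superlinearly [2], and the experiments in [1] show substantial gains over SGD. The convergence theorem in [1], however, certifies no acceleration (see Section 3.2). We determine, up to logarithmic factors, the best worst-case guarantee that any analysis of IPSG can give under the restrictions stated below.

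Up to scaling, the matrix recursion of IPSG is the stochastic Neumann series of Agarwal, Bullins and Hazan [3] and of Mutný [4]. Mutný analyzes it with exact gradients, and reports numerically that sharing samples between the matrix and the gradient is unstable. The bias caused by such sharing has also been studied for other optimizers [8].

The closest lower bounds concern momentum. Kidambi et al. [6] show that no tuning of the heavy-ball method accelerates SGD on a problem where ASGD does. Morwani et al. [7] treat Gaussian data and all batch sizes. Those works analyze a closed linear recursion for second moments. In IPSG the iterate is multiplied by a random matrix with which it is correlated, and the acceleration is a transient effect. We therefore argue in probability over a finite horizon. We know of no earlier accelerated rate for IPSG, and no earlier lower bound over its parameters.

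Section 2 recalls the method, Section 3 states the results, and Section 4 describes the hard problem. The proofs are in Appendix A.

### 1.1 Summary of Our Contributions

> **Theorem (informal).** *Consider IPSG on consistent problems, with zero initial pre-conditioner and the best constant parameters satisfying $\alpha(1+\beta)\le2$. For $\kappa,\tilde\kappa,\epsilon$ in the range (5) below, its worst-case iteration count is $\min\{\kappa\log(1/\epsilon),\ \tilde\kappa\sqrt{\kappa\log(1/\epsilon)}\}$, up to powers of $\log\kappa$.*

(i) The lower bound, Theorem 1, uses one problem for all such parameters. It holds with constant probability, so it does not rest on rare events that inflate a second moment.

(ii) The matching upper bound, Theorem 2, includes the time spent learning the pre-conditioner.

## 2 THE IPSG METHOD

The server keeps an estimate $x_t\in\mathbb R^d$ and a matrix $K_t\in\mathbb R^{d\times d}$. In each iteration it uses a uniformly random data point of a uniformly random agent. The points $(a_t,b_t)$ are therefore independent and uniform over all $N$ data points. With parameters $\alpha,\beta,\delta>0$, iteration $t=0,1,\ldots$ of [1, Algorithm 1] is
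$$K_{t+1}=K_t-\alpha\big((a_ta_t^T+\beta I)K_t-I\big),\qquad x_{t+1}=x_t-\delta K_{t+1}a_t(a_t^Tx_t-b_t). \tag{2}$$
Let $z_t=x_t-x^*$ and $q=1-\alpha\beta$. For consistent data,
$$z_{t+1}=(I-\delta K_{t+1}a_ta_t^T)z_t, \tag{3}$$
$$K_{t+1}a_t=qK_ta_t+\alpha(1-a_t^TK_ta_t)a_t. \tag{4}$$
The term $-\alpha(a_t^TK_ta_t)a_t$ appears because both updates use the same sample. It is central to the lower bound.

## 3 COMPLEXITY ANALYSIS

### 3.1 Notation and Assumptions

**Assumption 1.** The data satisfy $b^i=(a^i)^Tx^*$ for all $i$, and
$$\max_i\|a^i\|=1,\qquad H\succeq I/\kappa,\qquad \max_i\,(a^i)^TH^{-1}a^i\le\tilde\kappa .$$

Averaging over $i$ shows that $d\le\tilde\kappa$. One may always take $\tilde\kappa\le\kappa$.

**Assumption 2.** The initial pre-conditioner is $K_0=0$. The parameters $\alpha,\beta,\delta>0$ are constant over the iterations, and $\alpha(1+\beta)\le2$.

The experiments of [1] also use $K_0=0$. Some restriction on $K_0$ is needed, since $K_0=H^{-1}$ would supply the ideal pre-conditioner for free. The inequality says exactly that every matrix $I-\alpha(a^i(a^i)^T+\beta I)$ has norm at most one. It covers the whole parameter range of [1, Theorem 1], which requires $\alpha(1+\beta)<1$.

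We write
$$\ell=\lceil\log\kappa\rceil,\qquad \Lambda=\log(1/\epsilon),\qquad T^*=\min\{\kappa\Lambda,\ \tilde\kappa\sqrt{\kappa\Lambda}\}.$$
With $\kappa_0$ a sufficiently large absolute constant, we consider the range
$$\kappa\ge\kappa_0,\qquad \ell^{10}\le\tilde\kappa\le\kappa,\qquad 2\le\Lambda\le\sqrt\kappa. \tag{5}$$

### 3.2 Main Theorems

**Theorem 1.** *Suppose that (5) holds. There is a problem satisfying Assumption 1 with the following property. For $x_0=0$, every choice of parameters satisfying Assumption 2, and every $t\le T^*/(2\ell^8)$,*
$$\mathbb P\big(\|z_t\|>\epsilon\|z_0\|\big)\ge 2/5 .$$

**Theorem 2.** *Suppose that Assumption 1 holds. Let $K_0=0$ and let $x_0$ be arbitrary.*

*(i) For an integer $T\ge2$, let*
$$\alpha=\frac1{(300\log(20T))^2\,\tilde\kappa},\qquad 0<\beta\le\frac1\kappa,\qquad \delta=\frac1{4\tilde\kappa}.$$
*If $\alpha T\le\kappa$, then with probability at least $9/10$,*
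$$\|z_T\|^2\le20T\exp\Big(-\frac{\alpha T(T-1)}{24\kappa\tilde\kappa}\Big)\|z_0\|^2 .$$

*(ii) If $\alpha=1/4$ and $\beta=\delta=4$, then $\mathbb E\|z_t\|^2\le(1-\frac8{9\kappa})^t\|z_0\|^2$ for all $t$.*

For a given problem and $x_0$, consider the least $t$ at which some parameters satisfying Assumption 2 give $\|z_t\|\le\epsilon\|z_0\|$ with probability at least $2/3$. Let $\mathcal T$ be the supremum of this number over all $x_0$ and all problems satisfying Assumption 1, in any dimension.

**Corollary 1.** *In the range (5), $\ T^*/(2\ell^8)\le\mathcal T\le O(\ell^{3/2}T^*)$.*

*Proof.* The lower bound is Theorem 1. Both parameter choices in Theorem 2 satisfy Assumption 2. Part (ii) and Markov's inequality give $\mathcal T=O(\kappa\Lambda)$. In Part (i), take $T=\lceil C\ell^{3/2}\tilde\kappa\sqrt{\kappa\Lambda}\rceil$ with $C$ a large constant. For large $\kappa$ we have $\log(20T)\le3\ell$ and $\alpha T\le\kappa$. The exponent has magnitude $\Omega(C^2\ell\Lambda)$, which exceeds $2\Lambda+\log(20T)$. ∎

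These results have the following implications.

- Up to logarithmic factors, IPSG improves on the SGD bound in the worst case exactly when $\tilde\kappa^2<\kappa\Lambda$. Since $\tilde\kappa\ge d$, this requires that the SGD bound exceed $d^2$ iterations.
- Theorem 2 does not follow from [1]. In the notation of that paper, $C_6\le2\lambda_{\min}/(\lambda_{\min}+\beta)$ and $C_8\ge N\lambda_{\max}^2/(\lambda_{\min}+\beta)^2$, where the eigenvalues are those of $H$. Its contraction factor $R_1$ is therefore at least $1-\lambda_{\min}^2/(N\lambda_{\max}^2)\ge1-\lambda_{\min}$, which SGD already attains. Our proofs do not use the theorem of [1].

## 4 THE HARD PROBLEM

### 4.1 Setup

Let
$$Q=\sqrt{\kappa\Lambda},\qquad n=\lfloor\min\{\tilde\kappa,Q\}\rfloor,\qquad m=\lfloor n/\ell^6\rfloor,\qquad J=\lceil\kappa\rceil^2 .$$
Let $S=\mathrm{diag}(1,\frac1m,\ldots,\frac1m)$, of size $m+1$, so that $\operatorname{tr}S=2$. We split $\mathbb R^d=\mathbb R\oplus\mathbb R\oplus\mathbb R^{m+1}$. Each sample $a$ is supported on one block, which we say it *visits*.

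| Block | Probability | Value of $a$ on the block |
|---|---|---|
| 1 (slow) | $1/n$ | $\sqrt{n/\kappa}$ |
| 2 (rare) | $\ell/n$ | $\sqrt\rho$, with $\rho$ uniform on $\{\frac{J+i}{2J}:1\le i\le J\}$ |
| 3 (dense) | $p=1-\frac{1+\ell}n\ge\frac12$ | $\ell^{-3/2}S^{1/2}u$, with $u$ uniform on $\{\pm1\}^{m+1}$ |

All probabilities are rational. By repeating rows, we realize this distribution as a finite data set that can be split equally among any given number of agents. We choose $x^*$ so that the three blocks of $z_0=-x^*$ are $1$, $1$ and $\mathbf 1/\sqrt{m+1}$, and we set $b^i=(a^i)^Tx^*$.

The largest row norm is $1$, and
$$H=\mathrm{diag}\big(1/\kappa,\ (\ell/n)\,\mathbb E\rho,\ p\ell^{-3}S\big)\succeq I/\kappa .$$
On the three blocks, $a^TH^{-1}a$ is at most $n$, $2n/\ell$ and $2(m+1)$, respectively. Hence Assumption 1 holds.

The two scalar blocks follow the coordinate-sampling examples of [5, 6]. Informally, and ignoring logarithms, the blocks act as follows on a tuning that tries to beat SGD.

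- The slow block needs $\alpha\delta t^2\gtrsim\kappa\Lambda$.
- The rare block is unstable unless $\delta\lesssim1/n$.
- In the dense block, $a^TK_ta$ grows to order $m$ as the pre-conditioner is learned. The last term of (4) then reverses the drift along the leading coordinate, unless $\alpha\lesssim1/m$.

Together these give $t\gtrsim n\sqrt{\kappa\Lambda}$.

### 4.2 Comparisons with Existing Algorithms

The two condition numbers defined in [5] are at most ours. For consistent data, [5, Theorem 1] therefore bounds the relative expected excess risk of ASGD after $t$ iterations by $\mathrm{poly}(\kappa)\exp(-\Omega(t/\sqrt{\kappa\tilde\kappa}))$. On the problem above, with $\tilde\kappa=\sqrt\kappa$ and $\epsilon=e^{-2}$, we obtain the following counts.

| Method | Iterations |
|---|---|
| SGD | $O(\kappa)$ |
| IPSG, any parameters satisfying Assumption 2 | $\Omega(\kappa/\log^8\kappa)$ |
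| ASGD | $O(\kappa^{3/4}\log\kappa)$ |

ASGD runs in the same network and uses only stochastic gradients. The obstruction thus lies in the IPSG recursion, and not in the information that reaches the server.

## 5 SUMMARY

Under Assumptions 1 and 2, and in the range (5), we have determined the worst-case iteration count of tuned IPSG up to powers of $\log\kappa$. The method achieves a square-root dependence on $\kappa$. In that regime its dependence on $\tilde\kappa$ is linear, whereas that of ASGD is a square root.

The lower bound is asymptotic: $\kappa_0$ and $N$ are very large, and we have not optimized the powers of $\log\kappa$. It does not cover time-varying parameters, other initial pre-conditioners, the range $\alpha(1+\beta)>2$, or separate samples for the two updates.

## A PROOFS

### A.1 Preliminary Results

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix $X$, let $\|X\|_{(r)}=(\mathbb E\|X\|_F^r)^{1/r}$. We write $\mathbb E_s$ for expectation given the samples before time $s$.

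**(a)** For $r\ge2$ and martingale differences $d_i$ in a Euclidean space,
$$\Big\|\sum_id_i\Big\|_{(r)}^2\le(r-1)\sum_i\|d_i\|_{(r)}^2. \tag{6}$$
This is [10, Proposition 4.3 and (4.5)], applied to column vectors.

**(b)** For a uniform sign vector $u$ and a fixed matrix $Z$ (square in the second inequality),
$$\|Zu\|_{(r)}\le\sqrt r\,\|Z\|_F,\qquad \|u^TZu-\operatorname{tr}Z\|_{(r)}\le2r\|Z\|_F. \tag{7}$$
The first inequality is immediate from (6). For the second, apply (6) twice to $\sum_ju_j\sum_{i<j}(Z_{ij}+Z_{ji})u_i$.

**(c)** By Markov's inequality,
$$\mathbb P\big(\|X\|_F>e\|X\|_{(r)}\big)\le e^{-r}. \tag{8}$$

### A.2 Proof of Theorem 1

Consider the problem of Section 4.1. Let $T=nQ/\ell^8\ge T^*/(2\ell^8)$. By (5),
$$\ell^{10}\le n\le Q\le\kappa^{3/4},\qquad T\le\kappa^{3/2}.$$
The case $t=0$ is trivial. Fix $1\le t\le T$ and parameters satisfying Assumption 2, and put
$$h=\min\{\alpha t,\ 1/\beta\}.$$
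In Sections A.2–A.5, $o(\cdot)$ and $O(\cdot)$ refer to $\kappa\to\infty$, uniformly in all other quantities.

Since $K_0=0$, every $K_s$ is block diagonal. Each block $z^{(i)}_s$ of the error therefore follows its own recursion.

**Lemma 1.** *If $t\le n/\sqrt\ell$ or $\delta h\le\ell^7Q/n$, then $|z^{(1)}_t|\ge e^{-\Lambda/2}$ with probability $1-o(1)$.*

**Lemma 2.** *If $t>n/\sqrt\ell$, $\delta h>\ell^7Q/n$ and $\delta\ge\ell^3/n$, then $|z^{(2)}_t|\ge1$ with probability $1-o(1)$.*

**Lemma 3.** *If $\delta h>\ell^7Q/n$ and $\delta<\ell^3/n$, then $\|z^{(3)}_t\|\ge1$ with probability at least $1/2-o(1)$.*

The three lemmas cover all cases. Since $\Lambda\ge2$, we have $1\ge e^{-\Lambda/2}>\sqrt3\,e^{-\Lambda}=\epsilon\|z_0\|$. Theorem 1 follows. ∎

### A.3 Proof of Lemma 1

If $t\le n/\sqrt\ell$, then with probability at least $1-\ell^{-1/2}$ block 1 is never visited, and $z^{(1)}_t=1$.

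Now suppose that $\delta h\le\ell^7Q/n$. The entry $k_s$ of $K_s$ on block 1 satisfies $k_{s+1}=\mu_sk_s+\alpha$, where $\mu_s\in\{q,\ q-\alpha n/\kappa\}$. Both values lie in $[-1,1]$, and they differ by at most $1/2$. For $s\le t$ there are three possibilities.

- If both values are non-negative, then $0\le k_s\le\alpha\sum_{i<s}q^i\le h$.
- If both are non-positive, then $0\le k_s\le\alpha$ by induction.
- Otherwise both lie in $[-\frac12,\frac12]$, and $|k_s|\le2\alpha$.

Since $\alpha\beta\le2$, we have $\alpha\le2h$. Hence $|k_s|\le4h$ in all cases.

A visit at time $s$ multiplies $z^{(1)}$ by $1-\delta(n/\kappa)k_{s+1}$, and $|\delta(n/\kappa)k_{s+1}|\le4\ell^7Q/\kappa\le1/2$. Each visit thus decreases $\log|z^{(1)}|$ by at most $8\ell^7Q/\kappa$. The expected number of visits is at most $T/n=Q/\ell^8$, and the product of these two quantities is $8\Lambda/\ell$. By Markov's inequality, the total decrease exceeds $\Lambda/2$ with probability at most $16/\ell$. ∎

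### A.4 Proof of Lemma 2

Let $\pi=\ell/n$ be the probability of a visit to block 2, so that $\pi t>\sqrt\ell$. Let $k_s$ now denote the entry of $K_s$ on block 2. Then $k_{s+1}=\mu_sk_s+\alpha$, with $|\mu_s|\le1$ and $\mathbb E(1-\mu_s)\le\alpha(\beta+\pi)$.

**Step I: The pre-conditioner is often large.** Let
$$j=\Big\lceil\frac1\ell\min\Big\{t,\ \frac1{\alpha\beta},\ \frac1{\alpha\pi}\Big\}\Big\rceil .$$
The hypotheses give $\delta\alpha j\ge\min\{\delta h,\delta/\pi\}/\ell\ge\ell$. For $j<s\le t$,
$$k_s=\mu_{s-1}\cdots\mu_{s-j}\,k_{s-j}+\alpha\big(1+\mu_{s-1}+\cdots+\mu_{s-1}\cdots\mu_{s-j+1}\big).$$
The non-negative sum $\sum_{i=s-j+1}^{s-1}(1-\mu_i)$ has mean at most $2/\ell$. Except with probability $4/\ell$, it is at most $1/2$. In that case each of the $j$ terms in the parentheses is at least $1/2$, and so
$$\delta|k_s|+\delta|k_{s-j}|\ge\ell/2. \tag{9}$$
By Markov's inequality, with probability $1-o(1)$ the bound (9) fails for at most $t/10$ values of $s$. Each index occurs in at most two of the inequalities (9), and $j=o(t)$. Hence $\delta|k_i|\ge\ell/4$ for at least $t/3$ indices $i\in[1,t]$.

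Define
$$\nu_s=\delta|qk_s+\alpha|+\delta\alpha|k_s|\ \ge\ \delta|k_{s+1}|.$$
This quantity is determined before sample $s$ is drawn. Call a time $s<t$ *large* if $\nu_s\ge\ell/4$. The number of visits at large times, minus $\pi$ times the number of large times, is a martingale with variance at most $\pi t$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $\pi t/4$ visits at large times.

**Step II: Small factors do not cancel the growth.** A visit at time $s$ multiplies $z^{(2)}$ by
$$f_s(\rho)=1-\delta(qk_s+\alpha)\rho+\delta\alpha k_s\rho^2=(1-\chi_1\rho)(1-\chi_2\rho),$$
where $\chi_1,\chi_2\in\mathbb C$ are determined by the past. Comparing coefficients gives $(1+|\chi_1|)(1+|\chi_2|)\ge1+\nu_s$. Let $\rho_i=\operatorname{Re}(1/\chi_i)$, with $\rho_i=0$ if $\chi_i=0$. Treating $|\chi_i|\le1/2$ and $|\chi_i|>1/2$ separately, we get
$$|1-\chi_i\rho|\ge\tfrac13(1+|\chi_i|)\min\{1,|\rho-\rho_i|\}.$$
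Therefore
$$\log|f_s(\rho)|\ge\log(1+\nu_s)-\Delta_s,\qquad \Delta_s=\log9+\sum_{i=1}^2\log^+\frac1{|\rho-\rho_i|}.$$

At most four of the $J$ values of $\rho$ lie at distance less than $1/(2J)$ from $\rho_1$ or $\rho_2$. The probability that such a value is drawn at some time before $t$ is at most $4t/J=o(1)$. Since the grid has spacing $1/(2J)$, the remaining values contribute at most
$$\log9+\frac4J\sum_{i=1}^J\log\frac{2J}i\le\log9+4(1+\log2)<9$$
to the conditional mean of $\Delta_s$ given a visit. By Markov's inequality, with probability $1-o(1)$ the sum of $\Delta_s$ over all visits is at most $\pi t\sqrt{\log\ell}$.

Combining the two steps, with probability $1-o(1)$,
$$\log|z^{(2)}_t|\ge\frac{\pi t}4\log\frac\ell4-\pi t\sqrt{\log\ell}\ge0. \qquad∎$$

### A.5 Proof of Lemma 3

We show that one direction grows exponentially once the pre-conditioner has been learned, and that the earlier iterations cannot contract enough to offset this growth.

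**Step I: Rescaling.** The hypotheses give $h>\ell^4Q\ge\ell^4n$. Consequently,
$$\beta<\frac1{\ell^4n},\qquad \alpha t>\ell^4n,\qquad \alpha>\frac{\ell^4Q}T=\frac{\ell^{12}}n,\qquad \delta\alpha t>\ell^7 .$$
Define $\gamma=\alpha\ell^{-3}$, $G=\gamma m$, $g=\delta G$ and $t_1=\lceil m/\gamma\rceil$. Using $\alpha\le2$ and $n/(2\ell^6)\le m\le n/\ell^6$, we obtain
$$\begin{gathered}m\ge\ell^4,\qquad \gamma\le2\ell^{-3},\qquad G\ge\ell^3/2,\qquad \delta m\le\ell^{-3},\\ 1-\gamma/m\le q\le1,\qquad g\le2\ell^{-6},\qquad gt\ge\ell^8,\qquad t_1\le2t/\ell^7.\end{gathered} \tag{10}$$

Let $\xi_s$ indicate a visit to block 3 at time $s$. Let $u_s$ be the sign vector, drawn independently of $\xi_s$ at every time. Put $Z_s=\ell^{-3}S^{1/2}K^{(3)}_sS^{1/2}$ and $w_s=S^{1/2}z^{(3)}_s$. Then (2)–(4) become
$$Z_{s+1}=qZ_s-\gamma\xi_sSu_su_s^TZ_s+\gamma S,\qquad w_{s+1}=M_sw_s,$$
where
$$M_s=I-\delta\xi_sv_su_s^T,\qquad v_s=qZ_su_s-\gamma\phi_sSu_s,\qquad \phi_s=u_s^TZ_su_s-1.$$
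Let $e_0$ be the first coordinate vector of the block. We write vectors as $y=(y^0,y^\perp)$, with $y^0=e_0^Ty$.

**Step II: Concentration of the pre-conditioner.** Let $P=qI-\gamma pS$, so that $0\preceq P\preceq I-\gamma pS$. The mean $\bar Z_s=\gamma\sum_{j<s}P^jS$ is diagonal, with entries in $[0,2]$. For $s\ge t_1$, each of its last $m$ entries is at least
$$\frac\gamma m\sum_{j<s}\Big(1-\frac{2\gamma}m\Big)^j\ge\frac{1-e^{-2}}2>0.4 .$$
The deviation from the mean is the martingale sum
$$Z_s-\bar Z_s=-\gamma\sum_{i<s}P^{s-1-i}S(\xi_iu_iu_i^T-pI)Z_i .$$
Let $r=4\ell$. Since $P^jS$ is diagonal, $\|P^jSu_i\|=\|P^jS\|_F$. Moreover, $\gamma^2\sum_j\|P^jS\|_F^2\le\gamma\operatorname{tr}S/p\le4\gamma$. By (6) and (7), with a factor $2$ for centering,
$$\|Z_s-\bar Z_s\|_{(r)}\le4r\sqrt\gamma\,\max_{i<s}\|Z_i\|_{(r)} .$$
We have $4r\sqrt\gamma\le1/2$ and $\|\bar Z_s\|_F\le3\sqrt m$. Induction gives $\|Z_s\|_{(r)}\le6\sqrt m$, and hence $\|Z_s-\bar Z_s\|_{(r)}\le96\ell\sqrt G$.

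Let $B=300\ell\sqrt G$, and call a time $s$ *regular* if $\|Z_s-\bar Z_s\|_F\le B$. Regularity is determined by the samples before time $s$. By (8), all $s\le t$ are regular with probability $1-o(1)$. By (10), $B=o(G)$ and $B=o(\sqrt m)$. At a regular time we therefore have
$$\|Z_s\|\le2B,\qquad \|Z_s\|_F\le4\sqrt m,\qquad |\operatorname{tr}Z_s|\le3m,$$
and also $\operatorname{tr}Z_s\ge m/3$ if $s\ge t_1$.

**Step III: One iteration.** In this step we condition on the past at a regular time $s$. By (7),
$$\|\phi_s\|_{(2r)}\le3m+O(\ell\sqrt m)\le4m,\qquad \|v_s\|_{(2r)}=O(\sqrt{\ell m}+G). \tag{11}$$
For a fixed vector $y$, the Cauchy–Schwarz inequality, (7) and (10) give
$$\|(M_s-I)y\|_{(r)}^2\le O\big(\delta^2\ell(\ell m+G^2)\big)\|y\|^2\le O(g\ell^{-4})\|y\|^2. \tag{12}$$
The fourth moments of independent signs give
$$\mathbb E_s[\phi_su_su_s^T]=(\operatorname{tr}Z_s-1)I+Z_s+Z_s^T-2\operatorname{diag}(Z_s).$$
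Also, $\mathbb E_s[M_s-I]=\delta p\,(\gamma S\,\mathbb E_s[\phi_su_su_s^T]-qZ_s)$ and $\|S-e_0e_0^T\|=1/m$. Hence
$$A_s:=\mathbb E_s[M_s-I]=g\,c_se_0e_0^T+E_s,\qquad \|E_s\|=O(\delta B)=o(g), \tag{13}$$
where $c_s=p\operatorname{tr}Z_s/m$. For $s\ge t_1$ we have $c_s\in[1/6,3]$, so the drift along $e_0$ points away from the solution.

**Step IV: The iterations before $t_1$.** Let $\Pi_1=M_{t_1-1}\cdots M_0$. We show that, with probability $1-o(1)$, this matrix is invertible and
$$\|\Pi_1^{-1}\|\le e^{o(gt)}. \tag{14}$$

Call iteration $s$ *tame* if $s$ is regular and $|\phi_s|\le11m$. By (8) and (11), all iterations before $t_1$ are tame with probability $1-o(1)$. At a tame iteration, $u_s^Tv_s=q(\phi_s+1)-2\gamma\phi_s=O(m)$. Thus $\delta|u_s^Tv_s|\le1/2$, and
$$M_s^{-T}y=y+\frac{\delta\xi_s\,(v_s^Ty)}{1-\delta u_s^Tv_s}\,u_s. \tag{15}$$

We measure (15) in a weighted norm. Let $\omega=B^2/G^2\in[1/m,1]$, let $W=\mathrm{diag}(1,\omega,\ldots,\omega)$, and let $\|y\|_W^2=y^TWy$. Then
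$$\|Wy\|\le\|y\|_W,\qquad \|Sy\|\le\|y\|_W,\qquad B\|y\|\le G\|y\|_W .$$
Conditionally on the past at a regular time, (7) and (11) give
$$\|v_s^Ty\|_{(2)}\le\|Z_s^Ty\|+\gamma\|\phi_s\|_{(4)}\|u_s^TSy\|_{(4)}\le2B\|y\|+8G\|Sy\|\le10G\|y\|_W .$$
Expand the squared $W$-norm of (15). We use $\mathbb E(u_s^TWy)^2=\|Wy\|^2$, $\|u_s\|_W^2=1+\omega m$, and the Cauchy–Schwarz inequality for the cross term. This yields
$$\mathbb E_s\big[\mathbf 1_{\rm tame}\|M_s^{-T}y\|_W^2\big]\le\big(1+40g+400\delta^2(1+\omega m)G^2\big)\|y\|_W^2\le(1+41g)\|y\|_W^2 .$$
The last inequality holds because $\delta^2(1+\omega m)G^2=g\,(g+300^2\ell^2\delta m)=o(g)$.

Now $\Pi_1^{-T}=M_{t_1-1}^{-T}\cdots M_0^{-T}$, so the bound can be iterated forward in time. Summing over the coordinate vectors $y$ gives
$$\mathbb E\big[\mathbf 1_{\text{all tame}}\|\Pi_1^{-1}\|_F^2\big]\le m(m+1)e^{41gt_1}.$$
By (10), both $gt_1$ and $\log m$ are $o(gt)$. Markov's inequality proves (14).

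**Step V: The iterations after $t_1$.** Let $\Pi_2=M_{t-1}\cdots M_{t_1}$. We show that, with probability $1-o(1)$,
$$\|\Pi_2e_0\|\ge e^{gt/40}. \tag{16}$$

At irregular times, replace $M_s$ by $I+ge_0e_0^T$. With probability $1-o(1)$ this changes nothing. After the replacement, (12) and (13) hold at every $s\ge t_1$, with $c_s\in[1/6,3]$ and $\|A_s\|\le4g$.

Let $y_{t_1}=e_0$ and $y_{s+1}=M_sy_s$. Put $\eta=10^{-4}$. Divide $[t_1,t)$ into epochs whose lengths lie in $[\eta/(2g),\eta/g]$, which is possible by (10).

Consider an epoch of length $j$ that starts at time $s$. Condition on the past, and normalize so that $\|y_s\|=1$. For $i\le j$,
$$y_{s+i}=y_s+\sum_{k<i}A_{s+k}y_{s+k}+L_i,$$
where $L_i$ is a martingale. Let $R=\max_{i\le j}\|y_{s+i}-y_s\|_{(r)}$, which is finite. By (6) and (12),
$$\|L_i\|_{(r)}\le O\big(\sqrt{rjg\ell^{-4}}\big)(1+R)=o(1)(1+R).$$
Thus $R\le(4\eta+o(1))(1+R)$, which gives $R\le5\eta$. Using (13), we can now write
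$$y_{s+j}=y_s+c\,y_s^0e_0+\zeta,\qquad c=g\sum_{k<j}c_{s+k}\ge\frac\eta{12},$$
where
$$\zeta=\sum_{k<j}E_{s+k}y_s+\sum_{k<j}A_{s+k}(y_{s+k}-y_s)+L_j .$$
It follows that $\|\zeta\|_{(r)}\le4\eta R+o(1)\le21\eta^2$. By (8), $\|\zeta\|\le60\eta^2$ except with probability $e^{-r}$.

Suppose that $y_s$ lies in the cone $y^0\ge\|y^\perp\|$. Then $y_s^0\ge1/\sqrt2$, so $60\eta^2\le\eta y_s^0/48$. Hence
$$y^0_{s+j}\ge(1+\eta/16)\,y_s^0,\qquad \|y^\perp_{s+j}\|\le(1+\eta/48)\,y_s^0 .$$
The vector therefore stays in the cone, and its leading coordinate grows.

The initial vector $e_0$ lies in the cone. The number of epochs is at least $gt/(2\eta)$ and at most $T$. A union bound over the epochs, together with $\log(1+\eta/16)\ge\eta/20$, proves (16).

**Step VI: The prescribed initial error.** By (14) and (16), with probability $1-o(1)$,
$$\|\Pi_2\Pi_1\|\ge\frac{\|\Pi_2e_0\|}{\|\Pi_1^{-1}e_0\|}\ge e^{gt/50}\ge e^{\ell^8/50}.$$
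The matrix $\Phi=S^{-1/2}\Pi_2\Pi_1S^{1/2}$ maps $z^{(3)}_0$ to $z^{(3)}_t$, and $\|\Phi\|\ge\|\Pi_2\Pi_1\|/\sqrt m$. So, with probability $1-o(1)$, some column of $\Phi$ has norm at least $\sqrt{m+1}$.

Let $D$ be an independent diagonal matrix of uniform signs. Replacing every $u_s$ by $Du_s$ preserves the law of the samples and turns $\Phi$ into $D\Phi D$. Hence $\|\Phi\mathbf 1\|$ has the same law as $\|\Phi D\mathbf 1\|$.

Fix $\Phi$, and suppose that its $i$-th column has norm at least $\sqrt{m+1}$. Flipping $D_{ii}$ changes $\Phi D\mathbf 1$ by twice that column, so at least one of the two resulting vectors has norm at least $\sqrt{m+1}$. Since $z_0^{(3)}=\mathbf 1/\sqrt{m+1}$, we conclude that $\mathbb P(\|z^{(3)}_t\|\ge1)\ge1/2-o(1)$. ∎

### A.6 Proof of Theorem 2

#### A.6.1 Proof of Part (i)

In this section, let $r=\log(20T)$, $\theta=\alpha\tilde\kappa=(300r)^{-2}$ and $P=I-\alpha(H+\beta I)$.

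**Step I: The mean pre-conditioner.** For $t\ge1$, let $\bar K_t=\mathbb EK_t=\alpha\sum_{j<t}P^j$. These matrices commute with $H$ and increase with $t$. They satisfy
$$\alpha I\preceq\bar K_t\preceq\alpha tI,\qquad \bar K_t\preceq H^{-1},\qquad \bar K_t^{-1}\preceq2H+\frac I{\alpha t}. \tag{17}$$
The last bound follows from $\beta I\preceq H$ and from $1-(1-x)^t\ge tx/(1+tx)$ for $0\le x\le1$.

Let $\tau_t^2=\min\{\tilde\kappa,\alpha t\}$. For every data point $a$ and every $s\le t$, (17) gives
$$\|H^{1/2}\bar K_sa\|^2\le a^T\bar K_sa\le\tau_t^2. \tag{18}$$

**Step II: Relative concentration.** Define $Y_t$ by
$$K_t=\bar K_tH^{1/2}(I+Y_t)H^{-1/2}.$$
We claim that, with probability at least $19/20$, $\|Y_t\|_F\le1/8$ for all $1\le t\le T$.

From (2), $K_{t+1}-\bar K_{t+1}=P(K_t-\bar K_t)-\alpha(a_ta_t^T-H)K_t$. Hence $Y_1=0$ and
$$Y_t=-\sum_{s=1}^{t-1}(U_{t,s}-\mathbb E_sU_{t,s}),$$
where
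$$U_{t,s}=\alpha\big(P^{t-1-s}\bar K_t^{-1}H^{-1/2}a_s\big)\big(H^{1/2}\bar K_sa_s\big)^T(I+Y_s).$$
We have $\|P^jH^{1/2}\|^2\le1/(\alpha(j+1))$. If $\|Y_s\|\le1$, then (17) and (18) give
$$\|U_{t,s}\|_F\le2\alpha\tau_t\Big(\frac2{\sqrt{\alpha(t-s)}}+\frac{\sqrt{\tilde\kappa}}{\alpha t}\Big)\le6\sqrt{\frac\theta{t-s}}.$$

Let $Y_t'$ be the same sum as $Y_t$, with its $s$-th term multiplied by the indicator of $\|Y_s\|\le1$. By (6),
$$\|Y_t'\|_{(r)}\le12\sqrt{r\theta(1+\log T)}\le12r\sqrt\theta=0.04 .$$
By (8) and a union bound, $\|Y_t'\|_F\le1/8$ for all $t\le T$ with probability at least $19/20$. On that event, induction on $t$ shows that $Y_t=Y_t'$. This proves the claim.

**Step III: Descent.** Let $V_t=z_t^T\bar K_t^{-1}z_t$ and $w=H^{1/2}z_t$, and suppose that $\|Y_t\|\le1/8$. Write $a=a_t$. Since $\bar K_{t+1}^{-1}\preceq\bar K_t^{-1}$, equation (3) gives
$$V_{t+1}\le V_t-2\delta(a^Tz_t)\,z_t^T\bar K_t^{-1}K_{t+1}a+\delta^2(a^Tz_t)^2\|\bar K_t^{-1/2}K_{t+1}a\|^2. \tag{19}$$
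By (4),
$$\begin{aligned}\mathbb E_t\big[(a^Tz_t)\,z_t^T\bar K_t^{-1}K_{t+1}a\big]={}&q\,w^T(I+Y_t)w+\alpha\,w^T\bar K_t^{-1}w\\&-\alpha\,\mathbb E_t\big[(a^TK_ta)(a^Tz_t)(a^T\bar K_t^{-1}z_t)\big].\end{aligned}$$
The first term is at least $\frac78(1-\theta)\|w\|^2$, and the second is non-negative. By (18), $|a^TK_ta|\le2\tau_t\sqrt{\tilde\kappa}$. By the Cauchy–Schwarz inequality and (17), the third term has absolute value at most
$$2\alpha\tau_t\sqrt{\tilde\kappa}\Big(2+\frac1{\alpha t}\Big)\|w\|^2\le6\sqrt\theta\,\|w\|^2 .$$
The sum of the three terms is therefore at least $\frac34\|w\|^2$.

For the last term of (19), equations (4) and (17) give
$$\|\bar K_t^{-1/2}K_{t+1}a\|\le\tfrac98\sqrt{\tilde\kappa}+\sqrt\alpha\,(1+2\tilde\kappa)\le\big(\tfrac98+3\sqrt\theta\big)\sqrt{\tilde\kappa}\le\sqrt{2\tilde\kappa}.$$
Since $\delta=1/(4\tilde\kappa)$, we obtain $\mathbb E_tV_{t+1}\le V_t-\delta\|w\|^2$. Moreover, (17) and $\alpha t\le\kappa$ give $V_t\le\frac{3\kappa}{\alpha t}\|w\|^2$. Hence
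$$\mathbb E_tV_{t+1}\le\Big(1-\frac{\alpha t}{12\kappa\tilde\kappa}\Big)V_t\qquad\text{whenever }\|Y_t\|\le1/8. \tag{20}$$

**Step IV: Conclusion.** Let $\mathcal G$ be the event that $\|Y_t\|\le1/8$ for all $1\le t<T$. Each $Y_t$ is determined by the samples before time $t$, so iterating (20) gives
$$\mathbb E[\mathbf 1_{\mathcal G}V_T]\le\exp\Big(-\frac{\alpha T(T-1)}{24\kappa\tilde\kappa}\Big)\mathbb EV_1 .$$
Since $K_1=\alpha I$ and $\alpha\delta\le1$, we have $V_1\le\|z_0\|^2/\alpha$. By (17), $\|z_T\|^2\le\alpha TV_T$. Markov's inequality and $\mathbb P(\mathcal G)\ge19/20$ complete the proof. ∎

#### A.6.2 Proof of Part (ii)

Here $q=0$, so $K_{t+1}=\frac14(I-a_ta_t^TK_t)$. By induction, $\|K_t\|\le1/3$. By (4),
$$\delta K_{t+1}a_t=(1-a_t^TK_ta_t)\,a_t .$$
Each iteration is thus an SGD step with step size in $[2/3,4/3]$. Since $\|a_t\|\le1$,
$$\|z_{t+1}\|^2\le\|z_t\|^2-\tfrac89(a_t^Tz_t)^2 .$$
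Taking expectations and using $H\succeq I/\kappa$ proves the claim. ∎
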